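\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\title{PolyKAN Revisited: Short Proofs and Counterexamples for Provable KAN Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\maketitle

\begin{abstract}
Kolmogorov-Arnold Networks (KANs) can be compressed by removing knots from the splines on their edges. The main result of Zhang's PolyKAN makes three claims for this procedure: optimality for a single spline, error at most $\epsilon$ for a network, and a knot count within a factor of the optimum that is polynomial in depth and width. The full result cannot be proved, because the last two claims are false. We refute them with networks of two and four edges. We derive the first claim in full from the monotonicity of one map, and we prove a corrected error guarantee by one triangle inequality. The approximation ratio can be recovered at depth one. At depth two, a short reduction from \textsc{Subset Sum} shows that no polynomial-time algorithm attains it within the error tolerance unless $\mathrm{P}=\mathrm{NP}$. The reduction also gives a complete proof of the NP-hardness theorem stated for PolyKAN.
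\end{abstract}

\section{Introduction}

A Kolmogorov-Arnold Network \cite{liu} stores a spline on every edge, so its size is governed by the total number of knots. It is natural to ask how many knots can be removed without changing the output by more than $\epsilon$. Zhang's PolyKAN \cite{zhang} divides the tolerance among the edges and compresses each edge by dynamic programming. Its main result, as announced in its abstract, has three parts:
\begin{itemize}
\item[(A)] A single spline is compressed optimally, with polynomially many polynomial fits \cite[Theorems 4 and 5]{zhang}.
\item[(B)] The compressed network is within $\epsilon$ of the original \cite[Theorem 6]{zhang}.
\item[(C)] With uniform budgets, it has at most $C\cdot\OPT$ knots, where $C$ is polynomial in depth and width \cite[Theorem 7 and its proof]{zhang}.
\end{itemize}

We do not give a simpler proof of this result at full strength, since \textbf{(B) and (C) are false} (Theorems \ref{thm:notB} and \ref{thm:notC}). We give short, self-contained proofs of what can be kept.

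The paper makes three contributions. First, we prove (A) by showing that the optimal knots form the orbit of a monotone map (Theorem \ref{thm:uni}). This makes the dynamic programming table unnecessary, reduces the number of merge tests from quadratic to linear, and covers freely placed knots as well. Second, we repair (B) by changing the error budget (Theorem \ref{thm:error}). Third, we show that a polynomial approximation ratio is achievable at depth one (Theorem \ref{thm:depthone}) and NP-hard to achieve at depth two (Theorem \ref{thm:hard}).

The positive results use known techniques, credited below, and we do not claim to improve on those techniques. To our knowledge, the counterexamples and the hardness of approximation are new.

\section{Background and Related Work}

\subsection{Piecewise Polynomial Approximation}

Dynamic programming for segmented approximation goes back to Bellman \cite{bellman}. Algorithms for piecewise polynomials with free knots are studied by Meinardus et al.\ \cite{meinardus}. When feasibility passes from an interval to its subintervals, it is classical that taking the longest feasible segment at each step is optimal. Buchin et al.\ \cite{buchin} use this principle in a general framework for trajectory segmentation. Our proof of (A) is an instance of it.

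\subsection{Error Bounds for KANs}

Layer-by-layer error estimates already appear in the approximation theorem of Liu et al.\ \cite{liu}. The closest work to our positive network results is that of Schwartz et al.\ \cite{schwartz} on piecewise affine abstractions. They bound the network error by a weighted sum of the errors of individual units, and they allocate pieces by solving a knapsack problem. Lemma \ref{lem:prop} is a bound of the same kind. Theorem \ref{thm:depthone} observes that the knapsack formulation is exact at depth one.

\subsection{Hardness of Network Minimization}

Czumaj and Sohler \cite{czumaj} reduce \textsc{Partition} to deciding whether a ReLU network computes zero. Lee \cite{lee} proves that minimizing neurons in two-hidden-layer ReLU networks is NP-hard, using instances in which a negative answer makes a trivial network sufficient. Our reduction follows the same pattern. It also uses a piecewise linear penalty to enforce integrality, as is customary in hardness proofs for verification (see \cite{salzer}), and it bounds network size from below by counting oscillations, as in Telgarsky \cite{telgarsky}. The only outside theorem we use is that \textsc{Subset Sum} is NP-complete \cite{karp}. This problem asks, for positive integers $a_1,\dots,a_n,T$ written in binary, whether some subset of the $a_i$ sums to $T$.

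\section{Piecewise Polynomial Structure of KANs}

\subsection{Univariate Edge Functions}

We fix a degree bound $d\ge1$ throughout.

\begin{definition}[Edge Function]
An \textbf{edge function} on $[a,b]$ consists of knots $a=t_0<\dots<t_k=b$ and a polynomial of degree at most $d$ on each piece $[t_{i-1},t_i]$. At an interior knot it takes the value of the piece on the right. Outside $[a,b]$ it takes its value at the nearer endpoint. A \textbf{spline} is a continuous edge function.
\end{definition}

The edges to be compressed are splines. Compressed edges may jump, because the algorithm of \cite{zhang} fits each merged piece independently. As in that algorithm, the two endpoints count as knots.

\subsection{Multilayer Networks}

A KAN of architecture $[n_0,\dots,n_L]$, with $n_L=1$, has $n_l$ nodes in layer $l$. Each node $i$ is joined to each node $j$ of the next layer by an edge function $s_{j,i}$, and
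\[
x_j=\sum_i s_{j,i}(x_i).
\]
The input ranges over a box $\mathcal X$, whose sides are the intervals of the first-layer edges. The value of the last node is $\N(x)$.

We need no description of the regions on which $\N$ is polynomial. In particular we do not use the axis-alignedness asserted in \cite[Lemma 1]{zhang}, which fails for the $[2,1,1]$ network $|x_1+x_2|$.

\section{Theory of KAN Compression}

\subsection{Problem Statement}

\begin{problem}[Optimal KAN Compression \cite{zhang}]
Given a spline KAN $\N$ and $\epsilon>0$, replace its edges by edge functions on the same intervals so that the new network $\N'$ is \textbf{$\epsilon$-equivalent} to $\N$, meaning $\sup_{\mathcal X}|\N-\N'|\le\epsilon$. Minimize the total number of knots. The minimum is denoted by $\OPT$.
\end{problem}

There are two versions of this problem. With \textbf{fixed knots}, each new edge uses a subset of the knots of the old one. This is the class searched in \cite{zhang}. With \textbf{free knots}, there is no such restriction. Our statements hold for both versions unless we say otherwise.

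\subsection{Computational Complexity}

NP-hardness is stated in \cite[Theorem 2]{zhang}, with a sketch that turns the sets of a set cover instance into merges along one spline. The sketch is not a proof: merges are intervals, and no way of encoding arbitrary sets by intervals is given. The following theorem implies that statement by taking $q=1$.

\begin{theorem}[Hardness of Approximation]\label{thm:hard}
Let $q$ be a nonzero polynomial with nonnegative integer coefficients. For KANs of architecture $[n,2,1]$ with rational piecewise linear edges, it is NP-hard, under Turing reductions, to find a $\frac12$-equivalent network with at most $q(n)\cdot\OPT$ knots.
\end{theorem}

\begin{proof}
Take an instance $a_1,\dots,a_n,T$ of \textsc{Subset Sum}. By doubling all the numbers, assume $a_1\ge2$. Put $B=(4n+4)q(n)$ and $K=3d^3B^2+1$. On $\mathcal X=[0,2K]^n$ define
\[
u(x)=\sum_i a_i\dist(x_i,2\mathbb Z)-T,\qquad
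v(x)=\sum_i a_i\dist(x_i,\mathbb Z),\qquad
\N=h(u)+h(v),
\]
where $h(y)=\max(0,1-|y|)$ on the interval $|y|\le T+\sum_i a_i$. This is an $[n,2,1]$ network, with $-T$ absorbed into one edge, and it can be written down in polynomial time.

\emph{Suppose no subset sums to $T$.} Let $z$ be a nearest integer point to $x$. Then $u(z)$ is a nonzero integer, so
\[
1\le|u(z)|\le|u(x)|+v(x).
\]
If both terms of $\N(x)$ are positive, their sum is $2-|u(x)|-v(x)\le1$. Otherwise the sum is at most $1$ because $h\le1$. Thus $0\le\N\le1$, and the constant $\frac12$ is $\frac12$-equivalent to $\N$. It needs two knots on each of the $2n+2$ edges, so $\OPT=4n+4$.

\emph{Suppose $\sum_i a_i\sigma_i=T$ with $\sigma\in\{0,1\}^n$.} Restrict to the segment $x=(t,\sigma_2,\dots,\sigma_n)$, and let $0\le j<K$. At $t=\sigma_1+2j$ we have $u=v=0$ and $\N=2$. At $t=\sigma_1+2j+\frac12$ we have $|u|=v=a_1/2\ge1$ and $\N=0$. Hence, for any $\frac12$-equivalent $\N'$, the function $\N'-1$ is alternately positive and negative at $2K$ points of the segment.

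Let $\N'$ have $m$ knots. Cut the segment at the knots of the two edges leaving the first input. This gives at most $m$ points and at most $m$ open intervals, on each of which both hidden values are polynomials of degree at most $d$. Cut each interval again wherever a nonconstant hidden polynomial equals a knot of its outgoing edge. This adds at most $dm$ points per interval. There are now at most $2dm^2$ points and at most $2dm^2$ open intervals. On each interval $\N'-1$ is a polynomial of degree at most $d^2$, so the interval contains at most $d^2+1$ of the alternating points. Therefore
\[
2K\le 2dm^2(d^2+2)\le 6d^3m^2,
\]
which forces $m>B$.

An algorithm with the stated guarantee thus returns more than $B$ knots exactly when some subset sums to $T$.
\end{proof}

The first case uses only constant edges, and the second allows arbitrary edge functions. The theorem therefore remains true if compressed edges are required to be continuous or smooth.

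\subsection{Mergeable Intervals}

For a single spline the situation is much better. Fix a spline $s$ on $[a,b]$ and a tolerance $\delta\ge0$. Let $G$ be the set of permitted knots, either $\{t_0,\dots,t_k\}$ or all of $[a,b]$.

\begin{definition}[Mergeability and Reach]
For $a\le u\le v\le b$, put
\[
E(u,v)=\min_{\deg p\le d}\ \max_{[u,v]}|s-p|.
\]
The interval $[u,v]$ is \textbf{mergeable} if $E(u,v)\le\delta$. The \textbf{reach} of $v\in G$ is
\[
\lambda(v)=\min\{u\in G: u\le v,\ E(u,v)\le\delta\}.
\]
\end{definition}

The last set contains $v$, and it is closed because $E$ is continuous. Indeed, $E(u,v)$ is the distance in $C[0,1]$ from $t\mapsto s(u+t(v-u))$ to the polynomials of degree at most $d$. So the minimum exists.

\begin{lemma}[Monotonicity]\label{lem:mono}
If $v,w\in G$ and $v\le w$, then $\lambda(v)\le\lambda(w)$.
\end{lemma}

\begin{proof}
This is clear if $v\le\lambda(w)$. Otherwise $[\lambda(w),v]$ lies inside $[\lambda(w),w]$, and the same polynomial shows that it is mergeable.
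\end{proof}

\subsection{Error Propagation}

An error made on one edge is multiplied by the slopes of later edges, and this effect is omitted in the proof of (B). Let $\Lambda_{j,i}$ be the Lipschitz constant of the original spline $s_{j,i}$.

\begin{lemma}[Network Error Propagation]\label{lem:prop}
Suppose each $s_{j,i}$ is replaced by $s'_{j,i}$ with $\|s_{j,i}-s'_{j,i}\|_\infty\le\delta_{j,i}$. Put $\beta_j=0$ at the inputs and
\begin{equation}\label{eq:beta}
\beta_j=\sum_i\bigl(\Lambda_{j,i}\,\beta_i+\delta_{j,i}\bigr)
\end{equation}
at the other nodes. Then the old and new values of every node satisfy $|x_j-x'_j|\le\beta_j$.
\end{lemma}

\begin{proof}
Use induction on the layer, and sum over $i$ the inequality
\[
|s_{j,i}(x_i)-s'_{j,i}(x'_i)|
\le|s_{j,i}(x_i)-s_{j,i}(x'_i)|+|s_{j,i}(x'_i)-s'_{j,i}(x'_i)|
\le\Lambda_{j,i}\,\beta_i+\delta_{j,i}.\qedhere
\]
\end{proof}

Only the original edges need to be Lipschitz, so jumps in the compressed edges do no harm.

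\section{Compression Algorithms and Their Guarantees}

\subsection{Optimal Compression of a Single Spline}

The dynamic program of \cite[Algorithm 1]{zhang} computes $dp[0]=1$ and
\[
dp[i]=1+\min\{dp[j]: j<i,\ [t_j,t_i]\text{ is mergeable}\}.
\]
It then backtracks from $i=k$, always moving to the smallest minimizing $j$. (Its pseudocode leaves the pointer unset when $dp[i]=i+1$. We read that pointer as $i-1$, the only minimizer in this case.)

\begin{theorem}[Univariate Optimality]\label{thm:uni}
The sequence $b,\lambda(b),\lambda^2(b),\dots$ reaches $a$. Its distinct terms are the knots of an edge function within $\delta$ of $s$, and no such function with knots in $G$ has fewer. With fixed knots, they are exactly the knots returned by the dynamic program.
\end{theorem}

\begin{proof}
Let $b=v_0>\dots>v_m=a$ be the knots, all in $G$, of any edge function within $\delta$ of $s$. The spline $s$ itself is one such function. Each $[v_{r+1},v_r]$ is mergeable, endpoints included since $s$ is continuous. So $\lambda(v_r)\le v_{r+1}$, and monotonicity gives
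\[
\lambda^m(v_0)\le\lambda^{m-1}(v_1)\le\dots\le v_m=a.
\]
The sequence therefore reaches $a$ in at most $m$ steps. Each step spans a mergeable interval, and fitting a best polynomial on each proves optimality.

For the last assertion, let $\mu(v)$ be the number of applications of $\lambda$ needed to take $v$ to $a$. It is nondecreasing because $\lambda$ is. If $dp[j]=1+\mu(t_j)$ for all $j<i$, then the leftmost candidate $t_j=\lambda(t_i)$ is a minimizer, and $dp[i]=1+\mu(t_i)$. By induction, every pointer follows $\lambda$.
\end{proof}

With fixed knots, the sequence can be found in a single pass.

\begin{algorithm}[ht]
\caption{Single-Pass Spline Compression}\label{alg:scan}
\begin{algorithmic}[1]
\Require Spline $s$ with knots $t_0<\dots<t_k$, tolerance $\delta$
\State $v\gets t_k$, \quad $S\gets\{t_0,t_k\}$
\For{$j=k-2$ down to $0$}
\If{$E(t_j,v)>\delta$}
\State $v\gets t_{j+1}$, \quad $S\gets S\cup\{v\}$
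\EndIf
\EndFor
\State \Return $S$, with a best polynomial fit between consecutive points of $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Time Complexity]\label{thm:time}
Algorithm \ref{alg:scan} returns the same knots as the dynamic program. It makes $k-1$ merge tests, where the dynamic program makes $k(k+1)/2$.
\end{theorem}

\begin{proof}
At the start of iteration $j$, the interval $[t_{j+1},v]$ is mergeable, since it is an original piece or has just passed the test. If $[t_j,v]$ fails, so does every interval containing it, and then $\lambda(v)=t_{j+1}$. At termination $[t_0,v]$ is mergeable, so $\lambda(v)=t_0$. The algorithm makes one test per iteration, and the dynamic program makes one per pair $j<i$.
\end{proof}

This proves (A). Two small examples, both with $d=\delta=1$, confirm that (A) must be read with jumps allowed and knots fixed.

For the linear spline with values $0,2,0,-2,0$ at $0,1,2,3,4$, the returned knots are $0,2,4$. The only admissible fits on the two pieces are the constants $1$ and $-1$, so the output jumps.

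For $s(x)=\max(|x|,2)$ on $[-10,10]$, we have $E(-10,2)=E(-2,10)=4/3$. The dynamic program therefore keeps both interior knots, although $|x|+1$ is within $1$ of $s$ and has only one. The loss is never greater than in this example.

\begin{lemma}[Fixed versus Free Knots]\label{lem:two}
If $r$ free interior knots suffice for tolerance $\delta$, then $2r$ fixed interior knots suffice.
\end{lemma}

\begin{proof}
Replace each free interior knot by the endpoints of an original piece containing it. Every resulting interval is an original piece or lies inside a piece of the free approximation, so it is mergeable.
\end{proof}

\subsection{Compression of Multilayer KANs}

The network routine of PolyKAN \cite[Algorithm 2]{zhang} splits $\epsilon=\sum_l\epsilon_l$ and compresses each spline of layer $l$ with tolerance $\epsilon_l/n_l$. These budgets do not control the error.

\begin{theorem}[Failure of (B)]\label{thm:notB}
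For every split $\epsilon=\epsilon_1+\epsilon_2$ into positive parts, the error of the network routine is unbounded over $[1,1,1]$ networks with five knots, whichever admissible polynomial fits it chooses.
\end{theorem}

\begin{proof}
Let $f(x)=\max(x,0)^d$ on $[-1,1]$, and let $\gamma>0$ be its uniform distance from the polynomials of degree at most $d^2$. Take $\epsilon_1f$ as the first edge and $y\mapsto My$ on $[-2\epsilon_1,2\epsilon_1]$ as the second, with $M>0$. The first edge is within $\epsilon_1$ of zero, so the routine replaces it by a single polynomial, necessarily with values in $[-2\epsilon_1,2\epsilon_1]$. The second edge remains a single polynomial. Thus $\N'$ is a polynomial of degree at most $d^2$, while $\N=M\epsilon_1f$. The error is at least $M\epsilon_1\gamma$, and $M$ is arbitrary.
\end{proof}

This covers uniform splits and splits proportional to widths or knot counts. One constant that accounts for the slopes is enough to repair the guarantee.

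\begin{theorem}[Corrected Approximation Guarantee]\label{thm:error}
Let $W$ be the value of \eqref{eq:beta} at the output node when all $\delta_{j,i}=1$. Compressing every edge by Algorithm \ref{alg:scan} with tolerance $\epsilon/W$ gives an $\epsilon$-equivalent network.

If $\sum_i\Lambda_{j,i}\le1$ at every node $j$ of layers $2,\dots,L$, then the tolerances $\epsilon_l/n_{l-1}$ also suffice, for any split $\epsilon=\sum_l\epsilon_l$.
\end{theorem}

\begin{proof}
Recursion \eqref{eq:beta} is linear in the tolerances, so the first choice gives $\beta=\epsilon$ at the output. With the second, induction gives $\beta_j\le\epsilon_1+\dots+\epsilon_l$ in layer $l$. In both cases Lemma \ref{lem:prop} applies.
\end{proof}

\subsection{The Optimality Gap}

Compressing edges separately cannot detect cancellation between them.

\begin{theorem}[Failure of (C)]\label{thm:notC}
For every $k\ge2$ and $\epsilon>0$, there is a $[1,2,1]$ network with $2k+6$ knots and $\OPT=8$ from which the network routine removes no knot, however it splits $\epsilon$.
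\end{theorem}

\begin{proof}
Let $s(x)=M\sum_{j=1}^{k-1}\max(x-j,0)^d$ on $[0,k]$. Adjacent pieces are distinct polynomials, so for large $M$ we have $E(j-1,j+1)>\epsilon$ for all $1\le j<k$. Put $s$ and $-s$ on the first-layer edges. Put the identity, on an interval containing both ranges, on the second-layer edges. No two pieces can be merged at a tolerance of at most $\epsilon$. But $\N=s-s=0$, so four zero edges with two knots each represent it exactly.
\end{proof}

No factor depending only on the architecture can therefore hold in (C). By Theorem \ref{thm:hard}, no other polynomial-time algorithm achieves both (B) and (C) at depth two unless $\mathrm P=\mathrm{NP}$. At depth one, a better choice of budgets is exactly optimal.

\begin{theorem}[Optimality at Depth One]\label{thm:depthone}
Let $\N(x)=\sum_{i=1}^n s_i(x_i)$. For $m\ge2$, let $\delta_i(m)$ be the least error with which $s_i$ can be approximated using at most $m$ of its own knots. With fixed knots,
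\[
\OPT=\min\Bigl\{\sum_i m_i:\ \sum_i\delta_i(m_i)\le\epsilon\Bigr\}.
\]
An optimal network can be found with polynomially many best polynomial fits, additions and comparisons. Its knot count is at most twice the optimum with free knots.
\end{theorem}

\begin{proof}
The triangle inequality shows that $\OPT$ is at most the stated minimum. Conversely, let $\sum_i g_i(x_i)$ be $\epsilon$-equivalent to $\N$, where $g_i$ has $m_i$ knots. Write $\osc f=\sup f-\inf f$ and $\eta_i=\frac12\osc(s_i-g_i)$. The coordinates vary independently, so
\[
\sum_i\eta_i=\tfrac12\osc\Bigl(\N-\sum_i g_i\Bigr)\le\epsilon.
\]
Adding a suitable constant to $g_i$ brings it within $\eta_i$ of $s_i$. With fixed knots this gives $\delta_i(m_i)\le\eta_i$, which proves the formula. With free knots, Lemma \ref{lem:two} at the tolerances $\eta_i$ gives the factor two.

Each $\delta_i(m)$ is one of the quadratically many numbers $E(t_j,t_l)$ for $s_i$, so it is found by running Algorithm \ref{alg:scan} at each of these tolerances. Set $F_0(0)=0$, treat undefined entries as $+\infty$, and compute
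\[
F_i(r)=\min_{2\le m\le r}\bigl(F_{i-1}(r-m)+\delta_i(m)\bigr)
\]
for $r$ up to the original number of knots. The least $r$ with $F_n(r)\le\epsilon$ is $\OPT$, and backtracking gives the budgets.
\end{proof}

\section{Conclusion and Future Work}

Of the three guarantees claimed for PolyKAN, univariate optimality is true and follows from the monotonicity of the reach. The error guarantee is false as stated, but holds once the budget accounts for slopes. The approximation ratio is false as well. It can be restored at depth one, and not at depth two unless $\mathrm P=\mathrm{NP}$.

Our reduction uses many inputs and large slopes. We leave open which approximation ratios are achievable when the input dimension or the Lipschitz constants are bounded.

\end{document}
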